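# Thresholds of polynomial message passing for the alignment of sparse correlated Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muratori and Semerjian accelerated message passing for the alignment of two Erdős–Rényi graphs, of average degree $\lambda$ and correlation $s$, by using an update of degree $m$ in the incoming messages. They asked whether other coefficients, depending on the vertex degrees, would do better. We show that a Taylor expansion of the exact update maximizes the signal-to-noise ratio among all choices with square-integrable scores. Its critical correlation is $\sqrt{\alpha_m}$, where $1/\alpha_m$ is the growth rate of the rooted trees with at most $m$ non-leaf offspring per vertex. This gives $0.707$, $0.592$ and $0.583$ for $m=1,2,3$.

We prove that this threshold is sharp for regular coefficients, which are arbitrary on typical vertex degrees and polynomial of bounded degree elsewhere, at depths up to a small multiple of $\ln n$. When $n\to\infty$ and then $\lambda\to\infty$, the best overlap tends to one above the threshold and to zero below it. For the underlying test on trees, regularity cannot be dropped. For every $m\ge2$ and large $\lambda$, coefficients that single out vertices of very high degree succeed slightly below $\sqrt{\alpha_m}$, although their signal-to-noise ratio stays bounded.

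## I. Introduction

Graph alignment asks for the hidden correspondence between the vertices of two similar networks. Its standard random model is a pair of Erdős–Rényi graphs on $n$ vertices, with average degree $\lambda$ and edge correlation $s$, one of which is relabeled at random. At constant $\lambda$, a positive fraction of the labels can be recovered if $\lambda s>1$, and not if $\lambda s<1$ [1,2].

Known efficient algorithms need more correlation. The message-passing algorithm of [3,4] scores two vertices by the likelihood ratio of their neighborhoods. For large $\lambda$ the corresponding test succeeds when $s>\sqrt\alpha\approx0.582$, and it fails below this value [5]. Here $\alpha$ is Otter's tree-counting constant [6]. The same threshold is reached by counting chandeliers [7] and, for slowly diverging degrees, in time $n^{2+o(1)}$ through exact or randomized evaluations of the likelihood ratio [8].

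The exact update sums over all partial matchings between two sets of neighbors. Muratori and Semerjian [9] replaced it by a polynomial of degree $m$ in the messages, which costs $O(\lambda^2)$ operations for $m\le3$. They conjectured a large-$\lambda$ threshold $\sqrt{\widehat\alpha_m}$, governed by the trees with at most $m$ offspring per vertex. They also placed their update in a family with arbitrary coefficients $C(k,l,l')$, and left its optimization open.

We study that family and obtain three results.

- We find the coefficients with the best signal-to-noise ratio, for every $\lambda$ and every depth.
- We determine the large-$\lambda$ alignment threshold of a class of regular coefficients, which contains the choice of [9]. The lower bound concerns the overlap itself and is uniform over the class.
- We construct irregular coefficients that detect the correlation of two trees below this threshold.

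| $m$ | 1 | 2 | 3 | $m\to\infty$ |
|---|---|---|---|---|
| $\sqrt{\widehat\alpha_m}$, conjectured in [9] | – | 0.635 | 0.596 | $\sqrt\alpha+\Theta(\alpha^m)$ |
| $\sqrt{\alpha_m}$, best regular recursion | $1/\sqrt2$ | 0.592 | 0.583 | $\sqrt\alpha+\Theta(\alpha^{2m})$ |

Thus a linear update already aligns the graphs when $s>1/\sqrt2$, and a quadratic one goes below the value conjectured for the cubic truncation. For large $m$, optimizing regular coefficients is worth a doubling of the degree, and no more. These results describe what cheap updates can do; they do not enlarge the known polynomial-time region.

We build on the orthogonal polynomials on trees of [5,9]. The first result is a projection argument in the spirit of the low-degree method [10]. The second needs estimates uniform in the depth, whereas the Gaussian limit of [5] holds at fixed depth. The closest earlier relative of our linear update is the signature of [11], built from degrees along paths and analyzed for $s$ close to one. The third result gives an explicit instance of the gap between second-moment bounds and polynomial threshold tests, discussed for example in [12].

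Section II defines the recursions, Section III states the results, and Section IV lists what remains open. The proofs are in Appendix A, and the tree enumeration is in Appendix B.

## II. Polynomial recursions for the graph alignment problem

### A. Basic definitions

Let $\chi_d$ be the set of unlabeled rooted trees of depth at most $d$, and let $|T|$ be the number of vertices of $T$. For a pair $(T,T')$ we write $l,l'$ for the root degrees, and $T_i,T'_{i'}$ for the subtrees of the offspring of the roots. Throughout, $0<s<1$.

Under $\mathbb P_0$ the two trees are independent Galton–Watson trees with offspring law $\mathrm{Po}(\lambda)$. Under $\mathbb P_1$ the roots share $N\sim\mathrm{Po}(\lambda s)$ common offspring, which carry independent $\mathbb P_1$ pairs. Each root also has $\mathrm{Po}(\lambda(1-s))$ private offspring, which carry independent Galton–Watson trees. An unlabeled norm $\|\cdot\|$ is the $L^2$ norm for independent Galton–Watson arguments.

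By [5, Theorem 4], the likelihood ratio at depth $d$ is

$$L^{(d)}(T,T')=\sum_{\beta\in\chi_d}s^{|\beta|-1}g_\beta(T)g_\beta(T'),\tag{1}$$

and it is square-integrable. The $g_\beta$ are orthonormal, and $g_\bullet=1$ for the one-vertex tree $\bullet$. They do not depend on $d$ [9, Appendix A]. For the star with $q$ leaves, $g_\beta$ is the orthonormal Charlier polynomial $\mathcal C_q(l)$. We set

$$\Lambda_D(l,l')=\sum_{q=0}^Ds^q\,\mathcal C_q(l)\,\mathcal C_q(l'),$$

so that $\Lambda_\infty$ is the likelihood ratio of the root degrees, and $\|\Lambda_\infty\|^2=1/(1-s^2)$.

Fix $m\ge1$. Let $\chi_d^D\subset\chi_d$ contain the trees in which every vertex has at most $m$ non-leaf offspring and at most $D\le\infty$ leaf offspring. Put

$$\psi_d^D(x)=\sum_{\beta\in\chi_d^D}x^{|\beta|-1}.$$

We define $\alpha_m$ as the radius of convergence of $\lim_d\psi_d^\infty$.

### B. A family of recursions

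For a function $S$ of two trees, let

$$M_k(S)(T,T')=\sum_{I,I',\sigma}\ \prod_{i\in I}S(T_i,T'_{\sigma(i)}),\qquad M_0=1,$$

where $I\subset[l]$ and $I'\subset[l']$ have $k$ elements and $\sigma:I\to I'$ is a bijection. A *recursion of degree $m$* is defined by $S^{(0)}=1$ and

$$S^{(t+1)}=\sum_{k=0}^mC_t(k,l,l')\,M_k(S^{(t)}).\tag{2}$$

This is the family introduced in [9]. The real coefficients are deterministic, and may depend on $t,n,\lambda,s$ and on the final depth $d$. The likelihood ratio corresponds to $m=\infty$ and

$$C_t(k,l,l')=e^{\lambda s}(1-s)^{l+l'-2k}(s/\lambda)^k.\tag{3}$$

Let $\mathcal P_D$ be the space of polynomials in $l$ of degree at most $D$. Let $\mathcal E_D$ be the space of functions of $l$ that agree with an element of $\mathcal P_D$ outside the window

$$\mathcal W=\{l:\ |l-\lambda|\le\tfrac15\sqrt{\lambda\ln\lambda}\}.$$

A recursion is *$D$-regular* if every $C_t(k,\cdot,\cdot)$ belongs to $\mathcal E_D\otimes\mathcal E_D$. The coefficients are then unrestricted on $\mathcal W\times\mathcal W$, whose probability tends to one as $\lambda\to\infty$. No bound is imposed on their size. The truncation of [9] is $m$-regular.

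### C. Definition of the inference problem

Each pair of vertices of $[n]$ is independently an edge of both $G$ and $H$ with probability $\lambda s/n$, of $G$ alone with probability $\lambda(1-s)/n$, and of $H$ alone with that same probability. One observes $G$ and the image $G'$ of $H$ under a uniform permutation $\pi_\star$.

Writing $G_{i,d}$ for the neighborhood of radius $d$ of $i$, a recursion defines the estimator

$$\widehat\pi(i)=\arg\max_{i'}S^{(d)}(G_{i,d},G'_{i',d}).$$

The maximum is over those $i'$ whose neighborhood is a tree, and ties are broken uniformly. If $G_{i,d}$ is not a tree, $\widehat\pi(i)$ is arbitrary. The overlap $\mathrm{ov}$ is the fraction of vertices with $\widehat\pi(i)=\pi_\star(i)$.

For $\lambda\ge1$ we consider depths up to

$$d_n=\left\lfloor\frac{\ln n}{12\ln(2\lambda)}\right\rfloor.$$

Since $(2\lambda)^{3d_n}\le n^{1/4}$, the usual breadth-first exploration gives two standard facts.

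- For a fixed number of vertices, the neighborhoods of radius $3d_n$ in $G\cup H$ are within total variation $o(1)$ of independent Galton–Watson trees with three edge types, of rates $\lambda s$, $\lambda(1-s)$ and $\lambda(1-s)$.
- With high probability, no neighborhood of radius $d_n$ has more than $n^{1/3}$ vertices.

## III. Analytical results

### A. The optimal coefficients

Consider the recursion

$$S^{(t+1)}=\sum_{k=0}^m\Big(\frac s\lambda\Big)^k\Lambda_D(l-k,l'-k)\,M_k(S^{(t)}-1).\tag{4}$$

Expanding $M_k(S^{(t)}-1)$ puts it in the form (2), with polynomial coefficients when $D<\infty$. For $D=\infty$ it is the Taylor expansion to order $m$ of the exact update (3) around the all-ones matrix. Once the coefficients are tabulated, it costs $O(ll')$ operations for $m\le3$, by the formulas of [9, Appendix A].

**Theorem 1.** *Let $\lambda>0$ and $d\ge1$. Every recursion of degree $m$ whose scores $S^{(1)},\dots,S^{(d)}$ are square-integrable under $\mathbb P_0$ satisfies*

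$$\big(\mathbb E_1S^{(d)}-\mathbb E_0S^{(d)}\big)^2\le\big(\psi_d^\infty(s^2)-1\big)\,\mathrm{Var}_0\,S^{(d)}.\tag{5}$$

*Equality holds for (4) with $D=\infty$.*

The gain over [9] has a simple origin. A leaf of the dual tree $\beta$ only probes a vertex degree, which the coefficients can read at no cost. Only non-leaf offspring use up the degree of the update.

### B. The threshold of regular recursions

**Theorem 2.** *Fix $m\ge1$ and $0<s<1$.*

*(a) Suppose $s>\sqrt{\alpha_m}$. There are finite $D$ and $C$ such that, for all large $\lambda$, the recursion made of $d_n-1$ steps of (4), followed by the step $S\mapsto\lambda^{-1}M_1(S-1)$, satisfies*

$$\liminf_{n\to\infty}\mathbb E[\mathrm{ov}]\ge1-C/\lambda.$$

*(b) Suppose $s<\sqrt{\alpha_m}$, and fix any finite $D$. There is a function $\varepsilon(\lambda)$, tending to zero as $\lambda\to\infty$, such that*

$$\limsup_{n\to\infty}\ \sup\ \mathbb E[\mathrm{ov}]\le\varepsilon(\lambda),\tag{6}$$

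*where the supremum is over all $D$-regular recursions of degree $m$ and depth at most $d_n$. Moreover, for a constant $C$ and every $D$-regular recursion of degree $m$, every depth $d$ and every threshold $\vartheta$,*

$$\mathbb P_1(|S^{(d)}|>\vartheta)\le C\sqrt{\mathbb P_0(|S^{(d)}|>\vartheta)}+\varepsilon(\lambda).\tag{7}$$

The recursion in (a) is $(D+m)$-regular, so the two parts match.

### C. The effect of rare degrees

Since (5) needs no regularity, one might expect (7) to hold for all coefficients. It does not. Let $\zeta(c)$ be the survival probability of a $\mathrm{Po}(c)$ Galton–Watson tree.

**Theorem 3.** *For every $m\ge2$ there is $s_m<\sqrt{\alpha_m}$ with the following property. If $s_m\le s<\sqrt{\alpha_m}$ and $\lambda$ is large enough, there are recursions of degree $m$, with final scores $S_j$, and thresholds $\vartheta_j$ such that*

$$\lim_{j\to\infty}\mathbb P_0(|S_j|>\vartheta_j)=0,\qquad \liminf_{j\to\infty}\mathbb P_1(|S_j|>\vartheta_j)\ge\zeta(\lambda s).$$

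*All their scores are square-integrable. All their steps except the first have polynomial coefficients of bounded degree.*

By Theorem 1, these scores have a bounded signal-to-noise ratio. They succeed by the following mechanism.

A perturbation of one message is multiplied by a random factor $(s/\lambda)F$ at each step towards the root. Its signal-to-noise ratio changes by the factor $s\,\mathbb E_1F/\|F\|$, which reaches one at $\sqrt{\alpha_m}$. Now attach the perturbation to vertices of very high degree. These are so rare that contributions from different paths do not cancel, and the relevant factor becomes $s\,\mathbb E_1|F|/\|F\|$. This is strictly larger, because $F$ is sometimes negative.

## IV. Conclusions

Within the family (2), the Taylor recursion has the best signal-to-noise ratio. At large $\lambda$, its critical value $\sqrt{\alpha_m}$ is the exact limit of regular coefficients.

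Several questions remain. The bound (6) vanishes as $\lambda\to\infty$, and we have not shown that the overlap is zero at fixed $\lambda$. Theorem 3 concerns the test on trees, and we have not analyzed the overlap of those scores. For unrestricted coefficients and $m\ge2$, the large-$\lambda$ testing threshold lies in $[\sqrt\alpha,\sqrt{\alpha_m})$ by [5] and Theorem 3, but its value is unknown. Finally, Theorems 2 and 3 say nothing about the small average degrees simulated in [9].

## References

[1] L. Ganassali, L. Massoulié, M. Lelarge, *Impossibility of partial recovery in the graph alignment problem*, COLT (2021).

[2] J. Ding, H. Du, *Matching recovery threshold for correlated random graphs*, Ann. Statist. 51 (2023).

[3] L. Ganassali, L. Massoulié, M. Lelarge, *Correlation detection in trees for planted graph alignment*, arXiv:2107.07623.

[4] G. Piccioli, G. Semerjian, G. Sicuro, L. Zdeborová, *Aligning random graphs with a sub-tree similarity message-passing algorithm*, arXiv:2112.13079.

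[5] L. Ganassali, L. Massoulié, G. Semerjian, *Statistical limits of correlation detection in trees*, arXiv:2209.13723.

[6] R. Otter, *The number of trees*, Ann. Math. 49 (1948).

[7] C. Mao, Y. Wu, J. Xu, S. H. Yu, *Random graph matching at Otter's threshold via counting chandeliers*, STOC (2023).

[8] J. Cheng, Z. Wang, L. Ying, arXiv:2607.09087 and arXiv:2611.02281.

[9] A. Muratori, G. Semerjian, *Faster algorithms for the alignment of sparse correlated Erdős–Rényi random graphs*, arXiv:2405.08421.

[10] D. Kunisky, A. Wein, A. Bandeira, *Notes on computational hardness of hypothesis testing*, arXiv:1907.11636.

[11] C. Mao, M. Rudelson, K. Tikhomirov, *Exact matching of random graphs with constant correlation*, arXiv:2110.05000.

[12] X. Yu, *Analysis of polynomial threshold functions on random regular graphs*, arXiv:2608.28539.

[13] W. Johnson, G. Schechtman, J. Zinn, Ann. Probab. 13 (1985).

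[14] V. de la Peña, E. Giné, *Decoupling*, Springer (1999).

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge (1997).

[16] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Ann. Math. 171 (2010).

[17] A. Carbery, J. Wright, Math. Res. Lett. 8 (2001).

[18] V. Petrov, *Sums of Independent Random Variables*, Springer (1975).

[19] W. Goh, E. Schmutz, *Unlabeled trees: distribution of the maximum degree*, Random Struct. Algorithms 5 (1994).

## Appendix A: Proofs

Constants $C$ may change from line to line and depend on $m,s,D$. They never depend on $\lambda$, $p$ or the depth.

### 1. The space of scores and the proof of Theorem 1

For a function $u$ of $j$ trees, set

$$U_j[u](T)=\lambda^{-j/2}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}u(T_{i_1},\dots,T_{i_j}),$$

and let $U_{j,j'}=U_j\otimes U_{j'}$ act on a pair of trees. Write $(l)_j$ for the falling factorial. If $u$ is symmetric and centered in each argument, then

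$$\|f(l)U_j[u]\|^2=j!\,\|u\|^2\,\lambda^{-j}\,\mathbb E[(l)_jf(l)^2]=j!\,\|u\|^2\,\mathbb E[f(l+j)^2],\tag{A1}$$

and terms with different $j$ are orthogonal.

Suppose that the root of $\gamma$ has $q$ leaf offspring and non-leaf subtrees $\beta_1,\dots,\beta_k$, with multiplicities $\gamma_\beta$. The decomposition in [9, Appendix A] reads

$$g_\gamma=\Big(\prod_{\beta\ne\bullet}\gamma_\beta!\Big)^{-1/2}\mathcal C_q(l-k)\,U_k[g_{\beta_1}\otimes\dots\otimes g_{\beta_k}].\tag{A2}$$

We also have

$$M_k(S)=\frac{\lambda^k}{k!}\,U_{k,k}[S^{\otimes k}].\tag{A3}$$

Split each argument of the kernel in (A3) into its mean and its centered part. This writes $M_k(S)$ as a sum of terms $U_{j,j'}$ with centered kernels and $j,j'\le k$, multiplied by elements of $\mathcal P_k\otimes\mathcal P_k$.

Let $\mathcal V_t$ be the closed span of $\{g_\beta:\beta\in\chi_t^\infty\}$. We claim that $S^{(t)}\in\mathcal V_t\otimes\mathcal V_t$. Assume this at step $t$. By the splitting above, (A1), (A2) and the completeness of the Charlier polynomials, each function $\mathbf 1(l=a,l'=a')M_k(S^{(t)})$ lies in $\mathcal V_{t+1}\otimes\mathcal V_{t+1}$. Since $S^{(t+1)}\in L^2$, we can sum over $(a,a')$, which proves the claim.

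Now $\mathbb E_1S-\mathbb E_0S=\langle S-\mathbb E_0S,L^{(d)}-1\rangle$. Projecting (1) onto $\mathcal V_d\otimes\mathcal V_d$ and applying Cauchy–Schwarz gives (5).

For the recursion (4), induction gives

$$S^{(d)}=\sum_{\beta\in\chi_d^D}s^{|\beta|-1}g_\beta\otimes g_\beta.\tag{A4}$$

Indeed, insert the expansion of $S^{(t)}-1$ in (A3). Each multiset $\{\beta_1,\dots,\beta_k\}$ appears $k!/\prod\gamma_\beta!$ times. By (A2), the $k$-th term of (4) is therefore the sum over the trees whose root has exactly $k$ non-leaf offspring. Equality in (5) follows from (A4). ∎

### 2. Moment bounds uniform in the depth

Let $\mathcal E$ be $\mathcal P_D$ or $\mathcal E_D$. We write $\psi_d$ for $\psi_d^D(s^2)$ in the first case and for $\psi_d^\infty(s^2)$ in the second, with $\psi_{-1}=1$.

Starting from $V_0=V_0^{(k)}=\mathbb R$, define the finite-dimensional spaces

$$V_{d+1}^{(k)}=\mathrm{span}\{f(l)U_j[u]:\ f\in\mathcal E,\ j\le k,\ u\in(V_d^\circ)^{\otimes j}\},\qquad V_{d+1}=V_{d+1}^{(m)},$$

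where $V_d^\circ$ is the centered subspace of $V_d$. If $\mathcal E=\mathcal P_D$, then $V_d$ is spanned by the $g_\beta$ with $\beta\in\chi_d^D$. In all cases $V_d\subset\mathcal V_d$, so (1) gives

$$|\mathbb E_1h|\le\sqrt{\psi_d}\,\|h\|\qquad(h\in V_d\otimes V_{d'}).\tag{A5}$$

By the splitting of (A3), a $D$-regular recursion has $S^{(d)}\in V_d\otimes V_d$ for $\mathcal E=\mathcal E_{D+m}$.

We need two estimates under the Poisson law, valid for large $\lambda$ and $p\ge4$:

$$\|f\|_{4p}\le Cp^D\|f\|\quad(f\in\mathcal P_D),\qquad \|f\|_{16}\le\lambda^{0.23}\|f\|\quad(f\in\mathcal E_D).\tag{A6}$$

The first holds because $(l-\lambda)/\sqrt\lambda$ is uniformly subexponential, and $\mathcal C_q$ is a polynomial in this variable with bounded coefficients.

For the second, the Poisson weights are at least $\lambda^{-0.52-o(1)}$ within distance $\sqrt\lambda$ of $\mathcal W$. Hence

$$\|f\mathbf 1_{\mathcal W}\|_{16}\le\|f\mathbf 1_{\mathcal W}\|_\infty^{7/8}\|f\|^{1/8}\le\lambda^{0.2275+o(1)}\|f\|.$$

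Let $P$ be the polynomial equal to $f$ outside $\mathcal W$. Its mean square on an adjacent interval of length $\sqrt\lambda$ is at most $\lambda^{0.02+o(1)}\|f\|^2$. After rescaling, the equivalence of norms on $\mathcal P_D$ gives $\|P\|_{16}\le\lambda^{0.01+o(1)}\|f\|$.

**Lemma 1.** *Let $4\le p\le\ln^2\lambda$. Suppose that $\|f\|_{4p}\le K\|f\|$ on $\mathcal E$, with $K\le\lambda^{0.23}$, and put $Q=p^mK$. For large $\lambda$, all $d,d'$ and all $k\le m$,*

$$\|f\|_p\le CQ\|f\|\qquad(f\in V_d),\tag{A7}$$

$$\|h\|_{L^p(\mathbb P_1)}\le CQ^2\,\psi_{d-1}^{k/2}\,\|h\|\qquad(h\in V_d^{(k)}\otimes V_{d'}).\tag{A8}$$

*Proof.* We use two standard tools. The first is Rosenthal's inequality [13]: for independent centered variables,

$$\Big\|\sum\xi_i\Big\|_p\le Cp\Big[\Big(\sum\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum\|\xi_i\|_p^p\Big)^{1/p}\Big].$$

The second is *tensorization*. For operators from Hilbert spaces to $L^p$ spaces with $p\ge2$, the norm of a tensor product is at most the product of the norms. This follows from Minkowski's inequality.

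We give the induction step for (A8). The proof of (A7), which is done first, is the same with one tree and without the pair blocks defined below. When $d=0$ or $d'=0$, (A8) follows from (A7).

Write $h\in V_{d+1}^{(k)}\otimes V_{d'+1}$ as

$$h=\sum_{j\le k,\ j'\le m}U_{j,j'}[u_{j,j'}^{l,l'}],\qquad \omega(l,l')^2=\sum_{j,j'}\|u_{j,j'}^{l,l'}\|^2,$$

with centered kernels that are symmetric in each group of arguments. Their coordinates lie in $\mathcal E\otimes\mathcal E$, so $\|\omega\|_{L^{4p}(\mathbb P_0)}\le K^2\|\omega\|$. The event $\min(l,l')<\lambda/2$ has exponentially small probability, and therefore carries at most half of $\|\omega\|^2$. By (A1), $\|\omega\|\le C\|h\|$.

Condition on $(l,l',N)$ and put $\rho=1+(l+l')/\lambda$. Call each common or private offspring a *site*. Different sites carry independent variables.

Classify the terms of $U_{j,j'}$ by their *pattern*: the partial matching $\tau$ of $[j]$ and $[j']$ that records which arguments occupy the same site. A pattern has $|\tau|\le k$ pair blocks and some single blocks, $\nu\le2m$ blocks in total. Its terms are the injective assignments of blocks to admissible sites.

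As in decoupling arguments [14], color the sites independently and uniformly with $\nu$ colors. The sum over injective assignments is $\nu^\nu$ times the average of the sum in which block $b$ ranges over the admissible sites of color $b$. For a fixed coloring, the latter is a tensor product of operators acting on independent groups of sites.

A single block is an operator $f\mapsto\lambda^{-1/2}\sum_if(T_i)$. By Rosenthal's inequality and (A7), its norm is at most

$$Cp\rho\,(1+\lambda^{-1/4}CQ)\le2Cp\rho.$$

A pair block is an operator $v\mapsto\lambda^{-1}\sum_iv(T_i,T'_i)$. By (A5), its mean part has norm at most $\rho\sqrt{\psi_d}$. By Rosenthal's inequality, the induction hypothesis and (B2), its centered part has norm at most

$$Cp\rho\,\lambda^{-1/2}Q^2\sqrt{\psi_d}=o(1)\,\rho\sqrt{\psi_d}.\tag{A9}$$

The constants from the induction hypothesis appear only in terms that vanish as $\lambda\to\infty$. They therefore do not accumulate with the depth.

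The conditional $L^p$ norm of $h$ is thus at most $C(p\rho)^{2m}\psi_d^{k/2}\omega$. Finally, Hölder's inequality and the bound on $\|\Lambda_\infty\|$ give

$$\|\rho^{2m}\omega\|_{L^p(\mathbb P_1)}\le C\|\omega\|_{L^{2p}(\mathbb P_1)}\le C\|\omega\|_{L^{4p}(\mathbb P_0)}\le CK^2\|h\|.\qquad∎$$

### 3. The proof of Theorem 2(a)

By Appendix B, there are $D<\infty$ and $\kappa>1$ such that $\psi_d^D(s^2)\ge\kappa^d$ for large $d$. Take $\mathcal E=\mathcal P_D$ and $d=d_n$, and identify $\pi_\star$ with the identity.

Put $v=S^{(d-1)}-1$, $S=\lambda^{-1}M_1(v)$ and $\Psi=\psi_{d-1}-1$. By (A4),

$$\|S\|^2=\|v\|^2=\mathbb E_1v=\Psi.$$

We compare the scores of a fixed vertex $i$ with $s\Psi/2$.

**The correct partner.** The diagonal part $\lambda^{-1}\sum_{a\le N}v(T_a,T'_a)$ has mean $s\Psi$. Its variance is $(s/\lambda)\mathbb E_1v^2\le C\Psi^2/\lambda$, by Lemma 1 with $p=4$ and (B2).

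Two off-diagonal terms are uncorrelated unless they use the same two sites. Their sum thus has second moment at most $C\Psi$. Hence

$$\mathbb P_1(S\le s\Psi/2)\le C/\lambda+C/\Psi.$$

From now on take $p=\ln^2\lambda$, and let $B=CQ^2$, which is at most a power of $\ln\lambda$. For large fixed $\lambda$, the growth of $\psi_d$ gives $\Psi^{-p/2}=o(n^{-2})$.

**Distant competitors.** Let $T,T'$ have at most $n^{1/3}$ vertices. The probability that $G_{i,d}$ and $H_{i',d}$ are vertex-disjoint copies of $T$ and $T'$ is at most

$$e^{\lambda(|T|+|T'|)^2/n}\,\mathbb P_0(T,T')\le2\,\mathbb P_0(T,T').$$

To see this, count the placements of the two trees. Then require their edges to be present, and the edges from their vertices of depth less than $d$ to the rest of the graph to be absent.

By (A7) and tensorization, $\mathbb P_0(S>s\Psi/2)\le(CB/\sqrt\Psi)^p=o(n^{-2})$. A union bound removes all $i'$ at distance more than $2d$ from $i$ in $G\cup H$.

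**Nearby competitors.** We may work in the three-type Galton–Watson tree. The expected number of competitors at distance $r$ with $S>s\Psi/2$ is at most $(2\lambda)^r$ times the largest probability of this event in the following model. There is a path $i=i_0,\dots,i_r=i'$ with prescribed edge types, and an independent $\mathbb P_1$ pair $(X_b,X'_b)$ is rooted at each $i_b$.

Let $X\oplus Y$ be the tree $X$ with one more offspring of the root, carrying $Y$. For $f\in V_t^{(k)}$,

$$f(X\oplus Y)=f^0(X)+\lambda^{-1/2}f^1(X,Y),\qquad f^0\in V_t^{(k)},\quad f^1\in V_t^{(k-1)}\otimes V_{t-1}^\circ.$$

Indeed, $f=\varphi(l)U_j[u]$ with symmetric $u$ gives $f^0=\varphi(l+1)U_j[u]$ and $f^1=j\varphi(l+1)U_{j-1}[u(\cdot,Y)]$. Both linear maps have norm at most $C$, by (A1) and the identity $\mathcal C_q(l+1)=\mathcal C_q(l)+\sqrt{q/\lambda}\,\mathcal C_{q-1}(l)$.

Iterate this from both ends of the path, as far as the edge types allow. We obtain

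$$S=\sum_{a,a'\ge0}\lambda^{-(a+a')/2}S_{a,a'},\qquad\|S_{a,a'}\|\le C^{a+a'+1}\sqrt\Psi,$$

where $S_{a,a'}$ depends on $X_0,\dots,X_a$ and on $X'_{r-a'},\dots,X'_r$. Set $k_0=1$, and $k_b=m$ for $b\ge1$. As a function of $X_b$, the term $S_{a,a'}$ lies in $V_{d-b}^{(k_b-1)}$ when $b<a$, and in $V_{d-a}^{(k_a)}$ when $b=a$.

If $a+a'<r$, all the arguments are independent. By (A7) and tensorization, these terms have total $L^p$ norm at most $CB^2\sqrt\Psi$.

If $a+a'\ge r$, we tensorize (A8) over the pairs $(X_b,X'_b)$. By (B2), the powers of $\psi$ telescope:

$$\psi_{d-a-1}^{k_a/2}\prod_{b<a}\psi_{d-b-1}^{(k_b-1)/2}\le C^a\sqrt{\psi_{d-1}}.$$

For large $\lambda$, these terms therefore have total $L^p$ norm at most

$$\sum_{c\ge r}(c+1)(CB)^{c+2}\lambda^{-c/2}\,\Psi\le\lambda^{-r/3}\Psi.$$

The probability that some nearby competitor exceeds $s\Psi/2$ is thus at most

$$\sum_{r=1}^{2d}(2\lambda)^r\Big[(CB^2/\sqrt\Psi)^p+(C\lambda^{-r/3})^p\Big]\le o(1)+1/\lambda.\qquad∎$$

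### 4. The large degree limit at arbitrary depth

Let $s<\sqrt{\alpha_m}$ and $A^2=\sup_d\psi_d^\infty(s^2)<\infty$. Let $e$ be the vector of functions formed by an orthonormal basis of $V_{d-1}^\circ$, and put $\Gamma=\mathbb E_1[e(T)e(T')^{\mathsf T}]$. Its operator norm is at most one. By (A5), its Hilbert–Schmidt norm is at most $A$.

Call $(l,l',N)$ *typical* if it is within $\lambda^{2/3}$ of its mean, and put $\theta=N/\sqrt{ll'}=s+o(1)$.

Fix $R\ge0$. Let $T^0=T'$, and let $T^1,\dots,T^R$ be independent Galton–Watson trees conditioned on root degree $l'$. Let $y,y^0,\dots,y^R$ be standard Gaussian vectors, independent except that $\mathbb E[y(y^0)^{\mathsf T}]=\theta\Gamma$. Colons denote Wick products [15].

**Lemma 2.** *Let $h=\sum_{j,j'\le m}U_{j,j'}[u_{j,j'}]$, with kernels of norm $O(1)$ in tensor powers of $V_{d-1}^\circ$, symmetric in each group of arguments. Put*

$$P(y,y')=\sum_{j,j'}\big\langle u_{j,j'},\ {:}y^{\otimes j}{:}\otimes{:}y'^{\otimes j'}{:}\big\rangle.$$

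*Condition on typical $(l,l',N)$. If $\Xi$ has bounded derivatives up to order three, then as $\lambda\to\infty$,*

$$\mathbb E\,\Xi\big((h(T,T^a))_{a\le R}\big)-\mathbb E\,\Xi\big((P(y,y^a))_{a\le R}\big)\to0.$$

*The convergence is uniform in $d$, the kernels and the degrees, and in $\Xi$ given the bounds on its derivatives. The same holds under $\mathbb P_0$ with $\theta=0$.*

*Proof.* Use the proof of Lemma 1 with $p=4$ and $K=\lambda^{0.23}$. By (A9), replacing every pair block by its mean changes $h$ by $O(\lambda^{-0.04})$ in $L^2$. This contracts $u_{j,j'}$ with $\Gamma$ along the pattern $\tau$, which gives a kernel $u^\tau$ of norm at most $A^{|\tau|}\|u_{j,j'}\|$.

The resulting functions are affine in the vector attached to each site. That vector is $(e(T_i),e(T'_i))$ for a common site, and a single copy of $e$ otherwise. Following the Lindeberg method [16], replace these vectors one at a time by Gaussian vectors with the same covariance.

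Let $\Delta_i$ be the part that is linear in site $i$. Pinning one block at $i$ in the coloring argument gives $\|\Delta_i\|_2\le C\lambda^{-1/2}$ and $\|\Delta_i\|_4\le CQ\lambda^{-1/2}$ at every stage. The total error is at most a constant times

$$\sum_i\mathbb E|\Delta_i|^3\le\sum_i\|\Delta_i\|_2\|\Delta_i\|_4^2=O(Q^2\lambda^{-1/2})=o(1).$$

Take $y,y^a$ to be the normalized sums of the Gaussian site vectors. Wick's product formula gives

$$P(y,y^0)=\sum_{j,j',\tau}\theta^{|\tau|}\,{:}\big\langle u^\tau,\ y^{\otimes(j-|\tau|)}\otimes(y^0)^{\otimes(j'-|\tau|)}\big\rangle{:}.$$

Expand a term with $\nu$ remaining arguments over $\nu$-tuples of sites. On distinct sites the Wick product is an ordinary product. Its coefficient differs by $o(\lambda^{-\nu/2})$ from the one in the Gaussian version of $h$. The other $O(\lambda^{\nu-1})$ tuples have coefficients $O(\lambda^{-\nu/2})$.

A sum of such Wick products with coefficients $c_{\mathbf i}$ has second moment at most $\nu!\,\|u^\tau\|^2\sum c_{\mathbf i}^2$. The difference is therefore $o(1)$ in $L^2$. For $a\ge1$, and under $\mathbb P_0$, only the empty pattern occurs. ∎

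### 5. The proof of Theorem 2(b)

Write $\mathbb Q_1$ for the Gaussian law above, and $\mathbb Q_0$ for the same law with $\theta=0$. Since $s^2<\alpha_m\le1/2$, we have $\theta^2\le1/2$ for large $\lambda$. The density $d\mathbb Q_1/d\mathbb Q_0$ has second moment $\det(1-\theta^2\Gamma\Gamma^{\mathsf T})^{-1}\le e^{A^2}$. Hence, for every event $E$,

$$\mathbb Q_1(E)\le e^{A^2/2}\sqrt{\mathbb Q_0(E)}.\tag{A10}$$

We also use the Carbery–Wright inequality [17]. A polynomial of degree at most $2m$ in independent Gaussians, with second moment at least one, lies in $[-\delta,\delta]$ with probability at most $C\delta^{1/(2m)}$. This holds in every dimension.

**The test on trees.** Condition on typical degrees, and let $E=\{|S^{(d)}|>\vartheta\}$. If only the kernel $u_{0,0}$ is nonzero, the degrees determine $E$, and the next inequality is trivial.

Otherwise subtract $u_{0,0}$ and rescale so that $P$ has variance one under $\mathbb Q_0$. By Carbery–Wright and (A10), short intervals have uniformly small probability under both Gaussian laws. Lemma 2 therefore extends from smooth functions to half-lines, and

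$$\mathbb P_1(E\mid l,l',N)\le e^{A^2/2}\sqrt{\mathbb P_0(E\mid l,l')}+o(1).$$

Atypical degrees have probability $o(1)$. Averaging, and using $\mathbb E_1\sqrt{\mathbb P_0(E\mid l,l')}\le\|\Lambda_\infty\|\sqrt{\mathbb P_0(E)}$, we obtain (7).

**The overlap.** Consider the probability that $T^0$ is selected among $T^0,\dots,T^R$. The terms with $j'=0$ are the same for all candidates, so we drop them. If nothing remains, this probability is $1/(R+1)$.

Otherwise, rescale so that $P$ has variance one under $\mathbb Q_0$. Each difference $P(y,y^0)-P(y,y^a)$ then has second moment two. Exchangeability and Carbery–Wright give

$$\mathbb Q_0\big(P(y,y^0)\ge P(y,y^a)-\delta\ \text{ for all }a\big)\le\frac1{R+1}+CR\,\delta^{1/(2m)}.$$

Apply (A10) and Lemma 2, let $\lambda\to\infty$, and then let $\delta\to0$. The selection probability is at most $e^{A^2/2}(R+1)^{-1/2}+o(1)$, uniformly in the recursion and its depth.

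In the graph, $\mathbb E[\mathrm{ov}]$ is the probability that vertex $1$ is correctly matched. Among the vertices $2,\dots,R'$ of $H$, take the first $R$ whose degree equals that of vertex $1$. They exist with probability tending to one when $n\to\infty$ and then $R'\to\infty$.

By the coupling of Section II C, their neighborhoods can be replaced by $T^1,\dots,T^R$. A correct match must be selected against them. Since $R$ is arbitrary, (6) follows. ∎

### 6. The proof of Theorem 3

Let $\bar S^{(t)}$ be the scores of (4), with $1\le D<\infty$. Define

$$F_t=\sum_{k=0}^{m-1}\Big(\frac s\lambda\Big)^k\Lambda_D(l-k,l'-k)\,M_k(\bar S^{(t)}-1).$$

As in (A4), $\mathbb E_1F_t=\|F_t\|^2=\phi_t$, where $\phi_t\ge1$ sums $s^{2(|\gamma|-1)}$ over the trees of $\chi_{t+1}^D$ whose root has at most $m-1$ non-leaf offspring.

In this subsection $1/2\le s<\sqrt{\alpha_m}$. We take $A^2=\sup_d\psi_d^\infty(\alpha_m)$, which is finite by Appendix B.

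**Step 1: $F_t$ is sometimes negative.** We claim that $\mathbb P_1(F_t\le-1)\ge c_0$ for all $t\ge1$ and $\lambda\ge\lambda_0(s,D)$, where $c_0>0$ depends only on $m$.

Let $\mathcal H_q$ be the orthonormal Hermite polynomials. Write $l=\lambda+z\sqrt\lambda$ and $l'=\lambda+z'\sqrt\lambda$. For bounded $z,z'$ and $k\le m$,

$$\Lambda_D(l-k,l'-k)=\Lambda+o(1),\qquad\Lambda=\sum_{q\le D}s^q\mathcal H_q(z)\mathcal H_q(z').$$

This series converges uniformly near the origin, and its partial sums at the origin are at least one. Hence $\Lambda\ge1/2$ on a neighborhood of the origin independent of $D$ and $s$. The probability of this neighborhood is bounded below.

On this event, Lemma 2 replaces $F_t$ by $\Lambda P$, where $P$ is a Gaussian polynomial. In the basis $(g_\beta)$ the matrix $\Gamma$ is diagonal, so the pairs $(y_\beta,y'_\beta)$ are independent. Let $(y_1,y'_1)$ be the pair indexed by the single edge. By (A2),

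$$P=\sum_{k=0}^{m-1}s^{2k}\mathcal H_k(y_1)\mathcal H_k(y'_1)\,Y_k,\qquad Y_{m-1}=1.$$

The $Y_k$ are independent of $(y_1,y'_1)$ and have $L^2(\mathbb Q_0)$ norm at most $A$. Their $L^1(\mathbb Q_1)$ norm is thus at most $Ae^{A^2/2}$. With probability at least $1/2$, they are all bounded by a constant depending only on $m$.

Restrict $y'_1$ to a compact interval where $\mathcal H_{m-1}<0$, and $y_1$ to a unit interval far enough to the right. Then $P\le-4$, which proves the claim.

It follows that $\mathbb E_1|F_t|\ge\phi_t+2c_0$. By Appendix B, $s^2\phi_t$ increases to one as $s\uparrow\sqrt{\alpha_m}$ and $D,t\to\infty$. We can therefore fix $s_m$, $D$, $t_0$ and $\delta>0$ such that, for $s\ge s_m$ and large $\lambda$,

$$\frac{s\,\mathbb E_1|F_t|}{\|F_t\|}\ge\sqrt{s^2\phi_t}\,\Big(1+\frac{2c_0}{A^2}\Big)\ge e^{2\delta}\qquad(t\ge t_0).\tag{A11}$$

For $t<t_0$ the ratio is at least $1/2$. Lemma 1 with $p=4$ also gives $\mathbb E_1F_t^2\le C_1$, with $C_1\ge1$ independent of $t$ and $\lambda$. Put $c_1=\ln(2C_1)$.

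Fix $\lambda$ so large that the number $\eta$ defined by $\lambda=(\lambda s)^{1+\eta}$ satisfies $0<\eta\le\min(1/2,\delta/(5c_1))$. All limits below are for $j\to\infty$.

**Step 2: the perturbation.** Let $\ell$ be the least integer $\ell\ge\lambda$ such that $\epsilon:=\lambda^j\mathrm{Po}(\lambda;\ell)\le e^{-4c_1j}$. The Poisson weights decay faster than exponentially, so

$$\ell=o(j),\qquad\epsilon=e^{-4c_1j-o(j)}.$$

Call a vertex with $\ell$ or $\ell+1$ offspring a *hub*. The function

$$\varphi(l)=\mathbf 1(l=\ell)-\frac{\ell+1}{\lambda}\,\mathbf 1(l=\ell+1)$$

is centered, and

$$\|\varphi\|^2=e^{o(j)}\,\mathrm{Po}(\lambda;\ell),\qquad\mathbb P_1(l=l'=\ell)\ge e^{-\lambda}s^\ell\,\mathrm{Po}(\lambda;\ell)=e^{-o(j)}\,\mathrm{Po}(\lambda;\ell).\tag{A12}$$

Start from $S^{(1)}=1+\Omega\,\varphi(l)\varphi(l')$ and apply $j$ steps of (4). Let $w$ be the derivative of the resulting score at $\Omega=0$. By the chain rule,

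$$w=\Big(\frac s\lambda\Big)^j\sum_{v,v'}\varphi(l_v)\varphi(l'_{v'})\prod_{t<j}F_t.$$

Here $v,v'$ range over the vertices of depth $j$, and $l_v,l'_{v'}$ are their numbers of offspring. The factor $F_t$ is evaluated on the subtrees of their ancestors at distance $t+1$, with the branches containing $v$ and $v'$ removed.

These factors do not depend on the offspring numbers at depth $j$. So $w$ is centered in each argument, and its terms are orthogonal under $\mathbb P_0$. In a Poisson tree, the subtrees hanging off a distinguished path are independent copies of the tree. Therefore

$$\|w\|=\|\varphi\|^2s^j\prod_{t<j}\|F_t\|.\tag{A13}$$

**Step 3: one common hub.** Let $X=\prod_{t<j}|F_t|$, with independent factors drawn under $\mathbb P_1$. We have $\mathbb EX\ge1$ and $\mathbb EX^2\le C_1^j$. At least half of $\mathbb EX$ thus comes from the range $[1/4,4C_1^j]$. Cutting this range into $O(j)$ dyadic intervals, we find $\Theta\le4C_1^j$ such that $\xi=\mathbb P(X\ge\Theta)$ satisfies

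$$\Theta\,\xi\ge e^{-o(j)}\,\mathbb EX,\qquad\xi\ge C_1^{-j}e^{-o(j)}.$$

Consider the event that a common vertex at depth $j$ has $\ell$ offspring in both trees, that neither tree has another hub at that depth, and that the product of the $|F_t|$ along its path is at least $\Theta$. At most one vertex can qualify, so the probability of this event is a first moment.

The pairs hanging off the path are independent with law $\mathbb P_1$. They contain another hub at depth $j$ with probability $O(\epsilon)=o(\xi)$. Hence

$$\mathbb P_1(|w|\ge a)\ge q,\qquad a=(s/\lambda)^j\Theta,\qquad q=\tfrac12(\lambda s)^j\,\xi\,\mathbb P_1(l=l'=\ell).$$

By (A11)–(A13),

$$q\ge e^{-5c_1j-o(j)},\qquad aq\ge e^{2\delta j-o(j)}\|w\|.\tag{A14}$$

**Step 4: collecting the hubs.** Let $J$ be the least integer with $(\lambda s)^Jq\ge j$. Then $\lambda^J\le(\lambda j/q)^{1+\eta}$, and (A14) gives

$$\lambda^J\|w\|=o(a),\qquad\lambda^J\epsilon^2=o(1).\tag{A15}$$

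Finish the recursion with $J$ steps $S\mapsto M_1(S)$, and call the final score $S_j$. Let $W$ be the sum of $w$ over all pairs of subtrees rooted at generation $J$.

By the second estimate in (A15), with high probability no such subtree of $T$ has two hubs at its depth $j$. On this event, at most one row of each matrix in the steps (4) depends on $\Omega$. Since $M_k$ is affine in each row,

$$S_j=S_j|_{\Omega=0}+\Omega W.$$

Choose $\Omega$ so large that the first term is $o(\Omega a)$ in probability under both laws, and set $\vartheta_j=\Omega a/8$.

Under $\mathbb P_0$ we have $\|W\|=\lambda^J\|w\|=o(a)$. This gives the first limit in the theorem.

Under $\mathbb P_1$, the off-diagonal terms of $W$ have total $L^2$ norm $O(\lambda^J\|w\|)=o(a)$, as in Appendix A 3. The diagonal part is a sum of $Z$ independent copies of $w$, where $Z$ counts the common vertices of generation $J$. By the Kesten–Stigum theorem, $Zq\to\infty$ when the common tree survives.

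Each copy vanishes with probability $1-O(\epsilon)$, and has modulus at least $a$ with probability at least $q$. So every interval of length $a/2$ has probability at most $1-q$. The Kolmogorov–Rogozin inequality [18] then shows that, given $Z$, the diagonal sum lies in $[-a/4,a/4]$ with probability at most $C/\sqrt{Zq}$. This gives the second limit.

All the coefficients have polynomial growth, so all the scores are square-integrable. ∎

## Appendix B: The constants $\alpha_m$

Put $z_d(x)=x(\psi_d^D(x)-1)$. A tree is specified by the number of leaf offspring of its root and by a multiset of at most $m$ non-leaf subtrees. Hence

$$\psi_{d+1}^D(x)=\Big(\sum_{q\le D}x^q\Big)\sum_{k\le m}[t^k]\exp\Big(\sum_{j\ge1}\frac{t^j}{j}z_d(x^j)\Big).\tag{B1}$$

In particular, for a constant $c=c(m,x)>0$ independent of $D$,

$$\psi_{d+1}^D\ge1+z_d^m/m!\ge c\,(\psi_d^D)^m.\tag{B2}$$

**Growth above the threshold.** For $m=1$, (B1) is an affine recursion with slope $x\sum_{q\le D}x^q$ and positive constant term. Thus $\alpha_1=1/2$. For $x>1/2$ the slope exceeds one for some finite $D$.

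For $m\ge2$ and $x>\alpha_m$, monotone convergence gives finite $d,D$ with $\psi_d^D(x)>2/c$. By (B2), the sequence at least doubles at every later step.

**The critical point.** Let $m\ge2$, $D=\infty$ and $x\le1/2$. Write $z_*=\lim_dz_d$. For $j\ge2$ we have $x^j<\alpha$, so $z_*(x^j)$ is finite and continuous in $x$. Define

$$\Phi_m(x,z)=\frac x{1-x}\sum_{k\le m}[t^k]\exp\Big(tz+\sum_{j\ge2}\frac{t^j}jz_*(x^j)\Big)-x.$$

By the monotonicity of (B1), $z_*(x)$ is finite exactly when $\Phi_m(x,z)\le z$ for some $z\ge0$. It is then the least fixed point of $\Phi_m(x,\cdot)$.

The function $\Phi_m$ is strictly convex and superlinear in $z$. So $\min_z(\Phi_m-z)$ is continuous and increasing in $x$, and it is positive at $x=1/2$. It therefore vanishes at $\alpha_m$. At that point $z_*$ is finite and $\partial_z\Phi_m=1$.

Now $\partial_z\Phi_m(x,z_*(x))$ is the limit of $x\phi_t$ as $t,D\to\infty$. Monotone convergence gives the statement used before (A11).

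For $m=2$, the tangency condition reads

$$(1-2x)^2=2x^3+x^2z_*(x^2),\qquad z_*(x)=x^2+2x^3+4x^4+9x^5+20x^6+47x^7+\cdots.$$

Numerically, $\alpha_2\approx0.351$. The tangency condition for $m=3$ gives $\alpha_3\approx0.340$.

**Large $m$.** For unrestricted trees, $\Phi_\infty(x,z)=r(x)e^z-x$, where $r(x)/x$ is smooth and increasing. The minimum of $\Phi_\infty-z$ is $1+\ln r(x)-x$. It has a simple zero at $x=\alpha$, where the minimizer is $z=1-\alpha$.

Let $\alpha\le x\le\alpha+1/m$ and $1/2\le z\le1$. Passing from $\Phi_\infty$ to $\Phi_m$ has two effects, and both decrease the function.

- The terms with $k>m$ are removed. The dominant singularity of the series in $t$ is a simple pole at $t=x^{-2}$, which comes from the two-vertex tree. These terms therefore sum to $\Theta(\alpha^{2m})$.
- Some trees are removed from $z_*(x^j)$ for $j\ge2$. They all have more than $2m$ vertices, and there are at most $\alpha^{-k}$ trees of size $k$. This effect is $O((x^2/\alpha)^{2m})=O(\alpha^{2m})$.

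Thus $\Phi_\infty-\Phi_m=\Theta(\alpha^{2m})$. By convexity, the minimizer of $\Phi_m-z$ stays in $[1/2,1]$ for large $m$. We conclude that

$$\alpha_m-\alpha=\Theta(\alpha^{2m}).$$

When leaves also count towards the bound $m$, the pole is at $t=x^{-1}$. The same argument then gives $\widehat\alpha_m-\alpha=\Theta(\alpha^m)$, the rate known from the maximum degree of random unlabeled trees [19].
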